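# Variability Determines How Predictable a School Match Is

Claude

*Autonomous unpublished manuscript*

## Abstract

Admissions outcomes depend on who else applies, which limits how well they can be predicted. Dong, Garg, and Dean (2026) describe this dependence at one program through the *instability* and *variability* of its choice function. In a centralized match, rejections also spread between programs, and two extra applicants can change every assignment. We determine the worst-case predictability of the whole match. Suppose that programs are capacity-constrained and 1-unstable, their variabilities sum to $M$, and applicants list at most $L$ programs. Let the applicant distribution be arbitrary, and let it shift by up to $\varepsilon$ in total variation. Averaged over market sizes between $n$ and $2n$, the minimax probability of mispredicting an applicant's deferred acceptance assignment is

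$$\Theta\Big(\min\Big\{1,\ (ML^2/n)^{1/3}+\sqrt{\varepsilon L}\Big\}\Big).$$

No assumption is made on capacities, on correlations among priorities, or on uniqueness of the stable matching. The cube root is necessary already with three programs. We also construct prediction intervals that are valid at every market size, and we prove a generalization bound for models trained on one past cohort.

## 1 Introduction

A family in a school choice system wants to know where its child will be placed. Any answer must be given before the other applications are known. Dong, Garg, and Dean (2026), henceforth DGD, explain why this is not an ordinary supervised learning problem: under capacity constraints, each label is a function of the entire pool. They show that score-based models exactly represent only the simplest admissions rules. In New York City data, they find that accuracy falls faster under distribution shift when rules have higher variability.

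Their analysis leaves two questions. It does not say how much error is unavoidable. It also treats each program separately and sets aside deferred acceptance (DA), the algorithm that produces the actual assignments. These questions interact. Even when every program is 1-unstable, DA has unbounded instability, so a few surprises at one program can be amplified across the market.

We show that variability, a property of individual programs, controls this amplification, and we find the exact rate. Our contributions are the following.

**(1)** We define a deterministic forecast of the match for each market size. In expectation, all but $O(M/\delta^2)$ applicants are placed between their forecasts for markets smaller and larger by a factor $e^{\delta}$. This count does not depend on market size, capacities, or list lengths (Theorem 1).

**(2)** We determine the minimax prediction error, up to absolute constants, jointly in market size, variability, list length, and distribution shift (Theorems 2 and 3).

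**(3)** We derive guarantees for the two ways of predicting from historical data: rerunning the match on past pools, and training a classifier on past outcomes (§5).

Related work is in §2, the model is in §3, and the theorems are stated in §4. All proofs are in Appendix A.

## 2 Related Work

**Predicting Admissions.** We take instability and variability from DGD, along with their equivalence between 1-instability and substitutability. They ask how to quantify the uncertainty caused by changing pools and how to make predictions robust to it. Theorem 1 and Corollary 1 answer this for centralized matches with known rules. Corollary 2 applies when the rules are unknown.

**Large Matching Markets.** Azevedo and Leshno (2016) prove convergence to a continuum limit when there is a fixed number of programs, each ranking applicants by one order, and the limit has a unique stable matching. They also show that uniqueness is generic. Averaging over market size is our quantitative substitute for genericity. Che, Kim, and Kojima (2019) treat general continuous choice functions, and Grigoryan (forthcoming) gives a richness condition on preferences that ensures convergence. Sandholtz and Tai (2026) tie continuity of a continuum stable matching correspondence to uniqueness. These results concern a fixed limit economy and do not give error bounds that are uniform over markets.

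The closest finite-sample results restrict priorities. Vijaykumar (2021) bounds cutoff fluctuations under random serial dictatorship. Schwartz and Song (2022) prove concentration of aggregate matching statistics when programs' rankings are strongly correlated. Arnosti (2022) allows general priorities and proposes a self-consistent Poisson model of individual admission probabilities, whose finite-market accuracy he demonstrates numerically. Our forecast also uses a Poisson self-consistency condition. To our knowledge, ours is the first finite-sample guarantee for individual assignments under arbitrary distributions and general substitutable capacity-constrained rules, and the first with a matching lower bound.

**Techniques.** Lemma 3 is a Poisson form of the isoperimetric inequality of Margulis (1974) and Talagrand (1993). We include a short interpolation proof in the style of Ledoux (1994) and claim no novelty for it. Its relevance is that variability bounds a vertex boundary. Lemma 5 combines rejection chains (Kojima and Pathak 2009) with a random marking like the ghost field of Aizenman and Barsky (1987). Lemma 6 adapts the seat count behind the rural hospitals theorem (Hatfield and Milgrom 2005).

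## 3 Model and Setting

### 3.1 Choice Functions

Applicants are points of a standard Borel space $\mathcal X$. A point $x$ records the entire application, including any lottery numbers and a ranked list of $L(x)\le L$ distinct programs. A *pool* is a finite subset of $\mathcal X$. Lists, choice functions, and predictors are assumed measurable.

There are finitely many programs. Program $s$ has a choice function $\mathcal C_s$, with $\mathcal C_s(Z)\subseteq Z$, and rejects $R_s(Z)=Z\setminus \mathcal C_s(Z)$. We make two assumptions throughout.

- $\mathcal C_s$ is *$q_s$-acceptant*: $|\mathcal C_s(Z)|=\min\{q_s,|Z|\}$.
- $\mathcal C_s$ is *substitutable*: $Z\subseteq Z'$ implies $R_s(Z)\subseteq R_s(Z')$.

Given the first assumption, the second is equivalent to 1-instability, meaning that one added applicant changes at most one existing decision (DGD, Theorem 1). Together they imply that adding one applicant enlarges the rejected set by at most one.

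**Definition 1 (Variability; DGD).** The *borderline set* of a pool $Z$ is
$$V_s(Z)=\bigcup_{y\in\mathcal X}\mathcal C_s(Z)\setminus \mathcal C_s(Z\cup\{y\}).$$
The *variability* of $s$ is $m_s=\max_Z|V_s(Z)|$. We assume $\sum_s m_s\le M$.

A single ranking has variability one, and a sequential composition of $k$ queues has variability at most $k$ (DGD, Theorem 2). We do not assume that rules are built from queues or described by cutoffs.

### 3.2 Deferred Acceptance

A *progress function* assigns each applicant an integer $0\le\rho(x)\le L(x)$, her number of rejections so far. Define
$$P_s(\rho)=\{x: s\text{ is among the first }\rho(x)\text{ entries of her list}\},$$
$$A_s(\rho)=\{x: s\text{ is among the first }\rho(x)+1\text{ entries of her list}\}.$$
If $x\in A_s(\rho)\setminus P_s(\rho)$, then $s$ is her *current program*. An applicant $x\in X$ is *unsettled in* $(X,\rho)$ if she has a current program $s$ and $x\in R_s(X\cap A_s(\rho))$. To *advance* her is to increase $\rho(x)$ by one.

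DA starts from $\rho=0$ and advances unsettled applicants until none remain. This is the usual applicant-proposing algorithm (Gale and Shapley 1962), since deleting rejected applicants does not alter these programs' choices. Let $r(x;X)$ be the final progress of $x$ when DA is run on $X\cup\{x\}$. She receives entry $r(x;X)+1$ of her list, and is unmatched if $r(x;X)=L(x)$.

### 3.3 Prediction

Let $\mu$ be the historical applicant distribution and $\nu$ the future one. Both are atomless, and their total variation distance is at most $\varepsilon$. Write $\operatorname{Poi}(\lambda)$ for a Poisson process with intensity measure $\lambda$. At *market size* $t$, the future pool is $X\sim\operatorname{Poi}(t\nu)$: a Poisson number of independent applicants, with mean $t$.

A *predictor* is a function $h:\mathcal X\to\{0,\dots,L\}$. It may depend on $\mu$, $t$, and the rules, but not on $\nu$ or the future pool. For $x\sim\nu$ independent of $X$, set
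$$\operatorname{err}_{t,\nu}(h)=\Pr[h(x)\ne r(x;X)],\qquad \operatorname{Err}_t(h)=\sup_{\nu:\ d_{TV}(\mu,\nu)\le\varepsilon}\operatorname{err}_{t,\nu}(h).$$
By the Mecke formula (§A.1), $t\cdot\operatorname{err}_{t,\nu}(h)$ is the expected number of mispredicted members of the pool.

## 4 Theoretical Analysis

### 4.1 Tipping Points and Forecasts

A familiar example shows that no accurate point prediction is possible at every market size (compare Azevedo and Leshno 2016).

**Example 1.** Programs $a$ and $b$ have $q$ seats each. Two equally common types of applicant list $(a,b)$ and $(b,a)$. Each program prefers the type that lists it second. If both types have at most $q$ members, everyone gets her first choice. If both have more than $q$, no one does. At $t=2q$, each event has probability tending to $1/4$ as $q$ grows.

We therefore give intervals at every size and point predictions on average over sizes. Both come from running DA on the population, with each rejection decided by majority vote over random pools. For a finite atomless measure $\lambda$, let
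$$u_s(x;\lambda)=\Pr[x\in R_s(Z\cup\{x\})],\qquad Z\sim\operatorname{Poi}(\lambda).$$

**Definition 2 (Majority Forecast).** Start from $\varphi^0=0$ on $\mathcal X$. Obtain $\varphi^{k+1}$ from $\varphi^k$ by advancing every $x$ who has a current program $s$ with
$$u_s\big(x;\ t\mu|_{A_s(\varphi^k)}\big)>\tfrac12 .$$
The *majority forecast* $\varphi_t$ is the pointwise limit of this nondecreasing sequence.

The forecast $\varphi_t(x)$ is nondecreasing in $t$ (Lemma 2).

### 4.2 Main Theoretical Results

**Theorem 1 (Prediction Intervals).** *For every market, every $t>0$, and every $0<\delta\le1$, independent $x\sim\nu$ and $X\sim\operatorname{Poi}(t\nu)$ satisfy*
$$\Pr\big[\varphi_{te^{-\delta}}(x)\le r(x;X)\le\varphi_{te^{\delta}}(x)\big]\ \ge\ 1-\frac{60M}{t\delta^2}-\frac{5\varepsilon}{\delta}.$$
*If $t$ is an integer and $X$ instead consists of exactly $t$ independent applicants, the same holds with both error terms doubled.*

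The two factors of $1/\delta$ in the first error term have different sources. With a margin $\delta$ in market size, a program of variability $m$ contradicts the majority vote on $O(m/\delta)$ applicants in expectation. DA then amplifies these local errors by a further factor $O(1/\delta)$.

As $t$ grows, each applicant's forecast changes at most $L$ times. Her interval is therefore a single outcome at most sizes. For a window of width $0<w\le 1$, write
$$\langle F(t)\rangle_{n,w}=\frac1w\int_n^{ne^w}F(t)\,\frac{dt}{t},$$
read as an upper integral if $F$ is not measurable.

**Theorem 2 (Point Predictions).** *For every market, every $\mu$, and every $n>0$,*
$$\big\langle \operatorname{Err}_t(\varphi_t)\big\rangle_{n,w}\ \le\ 12\Big(\frac{ML^2}{nw^2}\Big)^{1/3}+7\sqrt{\frac{\varepsilon L}{w}}.$$

With bounded lists and no shift, almost every assignment is thus predictable at almost every size as soon as $M=o(n)$. Tipping points exist, but large ones cannot fill a range of market sizes.

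One might expect a better argument to give the usual rate $n^{-1/2}$, or linear dependence on $\varepsilon$. Neither is possible.

**Theorem 3 (Optimality).** *There are absolute constants $c,n_0>0$ with the following property. For all integers $M\ge L\ge3$, all $n\ge n_0$, and all $\varepsilon\in[0,1]$, there are a distribution $\mu$ and a market with lists of length at most $L$ and at most $M$ programs, each using a single ranking, such that*
$$\inf_h \operatorname{Err}_t(h)\ \ge\ c\,\min\Big\{1,\ \Big(\frac{ML^2}{n}\Big)^{1/3}+\sqrt{\varepsilon L}\Big\}$$
*for at least one eighth of the sizes $t\in[n,2n]$, measured by $dt/t$.*

Taking $w=\ln2$ in Theorem 2 gives the rate in the abstract. The condition $L\le M$ is natural, since a list cannot be longer than the number of programs. The hard market depends on $n$, so the theorem is consistent with faster convergence for a fixed regular economy.

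To see where the cube root comes from, give the two programs of Example 1 about $\kappa$ seats. They are unpredictable over a range of sizes of relative width $\kappa^{-1/2}$. A third, large program can keep them near a tipping point by rejecting a fresh block of $\kappa$ applicants each time the market grows by that proportion. Covering $[n,2n]$ takes about $\sqrt\kappa$ blocks, so $\kappa$ can be as large as $n^{2/3}$. Longer lists let the same blocks pass through many such pairs.

## 5 Application: Predicting from Past Cohorts

The majority forecast depends on $\mu$, but it need not be computed to be useful.

### 5.1 Known Rules

If the rules can be simulated, insert the new applicant into a smaller and a larger historical pool and run DA on both. The smaller pool may be a subsample of the larger.

**Corollary 1 (Two Replays).** *Let $0<\delta\le1$ and $X^\pm\sim\operatorname{Poi}(te^{\pm2\delta}\mu)$. Let $X\sim\operatorname{Poi}(t\nu)$, and let $x\sim\nu$ be independent of these pools. Put $\gamma(t)=512M/(t\delta^2)+6\varepsilon/\delta$. Then at every $t$,*
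$$\Pr\big[r(x;X^-)\le r(x;X)\le r(x;X^+)\big]\ge1-\gamma(t).$$
*Moreover, $\big\langle\Pr[r(x;X^-)\ne r(x;X^+)]\big\rangle_{n,w}\le\gamma(n)+6\delta L/w$.*

The replays therefore rarely agree on a wrong answer, even at a tipping point.

### 5.2 Unknown Rules

If only outcomes are observed, one trains on a past cohort $X\sim\operatorname{Poi}(t\mu)$, with training error
$$\widehat{\operatorname{err}}(h)=t^{-1}\,|\{x\in X:h(x)\ne r(x;X)\}|.$$
Standard generalization bounds do not apply, because all the labels are dependent.

**Corollary 2 (Generalization).** *Let $\mathcal H$ be a countable class of predictors such that the sets $\{(x,k):h(x)\ne k\}$, for $h\in\mathcal H$, have VC dimension at most $v$, where $v\ge1$. For an absolute constant $C$,*
$$\mathbb E\sup_{h\in\mathcal H}\big|\widehat{\operatorname{err}}(h)-\operatorname{err}_{t,\nu}(h)\big|\le C\sqrt{v/t}+\varepsilon+2\operatorname{Err}_t(\varphi_t).$$

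The first two terms are those of ordinary supervised learning. The last is the cost of cohort dependence, and Theorem 2 bounds its average.

## 6 Conclusion

The total variability of a market's programs governs how well its assignments can be predicted in the worst case, even though DA itself has unbounded instability. Sampling noise costs a cube root and distribution shift costs a square root. Both rates are optimal.

These results describe scaling, and we have not optimized constants. All the New York rule types analyzed by DGD satisfy our assumptions, with variability at most six. At that city's size, however, our explicit bounds are numerically vacuous. Measuring the coverage and width of the two-replay intervals on real data is a natural next step. Rules with complementarities are outside our analysis.

## References

Aizenman, M.; and Barsky, D. J. 1987. Sharpness of the phase transition in percolation models. *Communications in Mathematical Physics*, 108.

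Arnosti, N. 2022. A continuum model of stable matching with finite capacities. arXiv:2205.12881.

Azevedo, E. M.; and Leshno, J. D. 2016. A supply and demand framework for two-sided matching markets. *Journal of Political Economy*, 124(5).

Che, Y.-K.; Kim, J.; and Kojima, F. 2019. Stable matching in large economies. *Econometrica*, 87(1).

Dong, E.; Garg, N.; and Dean, S. 2026. Capacity constraints make admissions processes less predictable. arXiv:2601.11513.

Gale, D.; and Shapley, L. S. 1962. College admissions and the stability of marriage. *American Mathematical Monthly*, 69(1).

Grigoryan, A. Forthcoming. A continuum model as a limit of large finite matching markets. *Theoretical Economics*.

Hatfield, J. W.; and Milgrom, P. R. 2005. Matching with contracts. *American Economic Review*, 95(4).

Kojima, F.; and Pathak, P. A. 2009. Incentives and stability in large two-sided matching markets. *American Economic Review*, 99(3).

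Last, G.; and Penrose, M. 2017. *Lectures on the Poisson Process*. Cambridge University Press.

Ledoux, M. 1994. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bulletin des Sciences Mathématiques*, 118.

Margulis, G. A. 1974. Probabilistic characteristics of graphs with large connectivity. *Problemy Peredachi Informatsii*, 10(2).

Sandholtz, W.; and Tai, A. 2026. Continuity of stable marriage correspondences. arXiv:2610.17460.

Schwartz, J.; and Song, K. 2022. The law of large numbers for large stable matchings. arXiv:2101.00399.

Talagrand, M. 1993. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geometric and Functional Analysis*, 3.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

Vijaykumar, S. 2021. Stability and efficiency of random serial dictatorship. arXiv:2110.07024.

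## A Extended Theory and Proofs

Section A.1 collects basic properties, and §A.2 bounds errors at one program. Section A.3 controls their spread through the market, leading to Theorems 1 and 2 in §A.4. Sections A.5 and A.6 prove Theorem 3, and §A.7 proves the corollaries.

### A.1 Basic Properties

Write $D_yf(Z)=f(Z\cup\{y\})-f(Z)$. Besides superposition and thinning, we use two standard identities for a finite atomless measure $\lambda$ and bounded $F$ and $f$ (Last and Penrose 2017, Chapters 4 and 19). With $Z_t\sim\operatorname{Poi}(t\lambda)$, they are the *Mecke formula* and the *perturbation formula*:
$$\mathbb E\sum_{x\in Z_1}F(x,Z_1\setminus\{x\})=\int\mathbb E F(x,Z_1)\,\lambda(dx),\qquad \frac{d}{dt}\mathbb Ef(Z_t)=\int\mathbb E D_yf(Z_t)\,\lambda(dy).$$

**Lemma 1 (Comparison).** *Let $X\subseteq Y$ be pools, and let $\rho$ be a progress function on $Y$. If no member of $X$ is unsettled in $(Y,\rho)$, then $r(x;X)\le\rho(x)$ for all $x\in X$.*

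*Proof.* Suppose that a run of DA on $X$ has reached $\rho'\le\rho$ and next advances $x$ from program $s$. If $\rho'(x)=\rho(x)$, then
$$x\in R_s(X\cap A_s(\rho'))\subseteq R_s(Y\cap A_s(\rho)),$$
so $x$ is unsettled in $(Y,\rho)$. This is excluded, so the step preserves $\rho'\le\rho$. ∎

In particular, the outcome of DA does not depend on the order of advances, and $r(x;X)$ is nondecreasing in $X$.

**Lemma 2 (Forecast Properties).** *Let $\lambda_s=t\mu|_{A_s(\varphi_t)}$.*

(a) *If $x\in P_s(\varphi_t)$, then $u_s(x;\lambda_s)>1/2$.*

(b) *If $x\in A_s(\varphi_t)\setminus P_s(\varphi_t)$, then $u_s(x;\lambda_s)\le1/2$.*

(c) *$\varphi_t(x)$ is nondecreasing in $t$.*

*Proof.* By superposition and substitutability, $u_s(x;\lambda)$ is nondecreasing in $\lambda$. Part (a) follows because the inequality held when $x$ was advanced from $s$.

For (b), the sets $A_s(\varphi^k)$ increase to $A_s(\varphi_t)$, so their intersections with any finite pool eventually agree. Hence $u_s(x;t\mu|_{A_s(\varphi^k)})\to u_s(x;\lambda_s)$. If the limit exceeded $1/2$, then $x$ would eventually be advanced from $s$.

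For (c), compare the iterations at sizes $t\le t'$ by induction on $k$. Suppose the second iterate dominates the first. If they agree at $x$ and the first advances $x$, then so does the second. ∎

### A.2 Errors at One Program

**Lemma 3 (Isoperimetry).** *Let $Z\sim\operatorname{Poi}(\lambda)$, let $f$ take values in $\{0,1\}$, and let $I(Z)=\lambda\{y:D_yf(Z)\ne0\}$. Then $\operatorname{Var}f(Z)\le\mathbb E\sqrt{I(Z)}$.*

*Proof.* For $0\le\theta\le1$, take independent $S\sim\operatorname{Poi}(\theta\lambda)$ and $T,T'\sim\operatorname{Poi}((1-\theta)\lambda)$. Set $\Phi(\theta)=\mathbb E[f(S\cup T)f(S\cup T')]$, so that $\operatorname{Var}f(Z)=\Phi(1)-\Phi(0)$. Applying the perturbation formula to each of the three processes gives
$$\Phi'(\theta)=\int\mathbb E\big[D_yf(S\cup T)\,D_yf(S\cup T')\big]\,\lambda(dy).$$
Condition on $S$ and $T$, and put $g(y)=D_yf(S\cup T)$. By the Mecke formula for $T'$,
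$$(1-\theta)\int g(y)\,\mathbb E_{T'}D_yf(S\cup T')\,\lambda(dy)=\operatorname{Cov}_{T'}\Big(f(S\cup T'),\ \sum_{y\in T'}g(y)\Big).$$
The first variable on the right has variance at most $1/4$. The second has variance $(1-\theta)\int g^2d\lambda=(1-\theta)I(S\cup T)$. Cauchy–Schwarz gives
$$\Phi'(\theta)\le\frac{\mathbb E\sqrt{I(Z)}}{2\sqrt{1-\theta}}.$$
Integrate over $\theta\in(0,1)$. ∎

**Lemma 4 (Errors with a Margin).** *For every program $s$, finite atomless $\lambda$, and $\alpha>0$,*
$$\int_{\{x:\ u_s(x;e^{\alpha}\lambda)\le1/2\}}u_s(x;\lambda)\,\lambda(dx)\le\frac{4m_s}{\alpha},\tag{1}$$
$$\int_{\{x:\ u_s(x;e^{-\alpha}\lambda)\ge1/2\}}\big(1-u_s(x;\lambda)\big)\,\lambda(dx)\le\frac{4m_s(e^\alpha-1)}{\alpha^2}.\tag{2}$$

*Intuition*: An applicant who is rarely borderline passes quickly from likely admission to likely rejection as the pool grows.

*Proof.* Let $Z_\tau\sim\operatorname{Poi}(e^\tau\lambda)$ and $f_x(Z)=\mathbf 1\{x\in R_s(Z\cup\{x\})\}$. Define
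$$I_{x,\tau}=e^\tau\lambda\{y:D_yf_x(Z_\tau)\ne0\},\qquad u_x(\tau)=\mathbb Ef_x(Z_\tau),\qquad\beta_x(\tau)=\Pr[I_{x,\tau}>0].$$
Since $f_x$ is increasing, $u_x'(\tau)=\mathbb EI_{x,\tau}$. Lemma 3 and Cauchy–Schwarz give
$$u_x(1-u_x)\le\sqrt{\beta_x\,u_x'}.\tag{3}$$
If $I_{x,\tau}>0$, then $x\in V_s(Z_\tau\cup\{x\})$. The Mecke formula therefore gives
$$e^\tau\int\beta_x(\tau)\,\lambda(dx)\le\mathbb E|V_s(Z_\tau)|\le m_s.\tag{4}$$

Suppose $u_x(\alpha)\le1/2$ and $u_x(0)>0$. On $[0,\alpha]$, inequality (3) implies $1/2\le\sqrt{\beta_xu_x'/u_x^2}$. Integrating and applying Cauchy–Schwarz,
$$\frac{\alpha^2}{4}\le\Big(\int_0^\alpha\beta_x\,d\tau\Big)\Big(\frac1{u_x(0)}-\frac1{u_x(\alpha)}\Big).$$
Thus $u_x(0)\le4\alpha^{-2}\int_0^\alpha\beta_x\,d\tau$, which also holds if $u_x(0)=0$. Integrating over $x$ and using (4) proves (1).

Now suppose $u_x(-\alpha)\ge1/2$ and $u_x(0)<1$. On $[-\alpha,0]$, inequality (3) implies $1/2\le\sqrt{\beta_xu_x'/(1-u_x)^2}$. The same calculation gives $1-u_x(0)\le4\alpha^{-2}\int_{-\alpha}^0\beta_x\,d\tau$. Using (4) and $\int_{-\alpha}^0e^{-\tau}d\tau=e^\alpha-1$ proves (2). ∎

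### A.3 From One Program to the Market

Fix $t$ and $\delta$, and put $\alpha=\delta/2$. Let $\pi=\mu\wedge\nu$ be the common part of the two distributions. Take independent processes
$$X_0\sim\operatorname{Poi}(t\pi),\qquad W\sim\operatorname{Poi}(t(\nu-\pi)),\qquad W'\sim\operatorname{Poi}(t(\mu-\pi)).$$
The future pool is $X=X_0\cup W$. Also $X_0\cup W'\sim\operatorname{Poi}(t\mu)$ and $\mathbb E|W|=\mathbb E|W'|\le\varepsilon t$. For $x\in X$, abbreviate $r(x)=r(x;X)$.

**Lemma 5 (Few Do Worse).**
$$\mathbb E\,|\{x\in X_0:r(x)>\varphi_{te^\delta}(x)\}|\le\frac{16M}{\delta^2}+\frac{2\varepsilon t}{\delta}.$$

*Intuition*: Pad the pool with fictitious applicants and start everyone at her forecast. Each local error starts a rejection chain, which can be stopped when it meets a fictitious applicant.

*Proof.* Write $\psi=\varphi_{te^\delta}$. Add an independent process $\Gamma\sim\operatorname{Poi}((e^\alpha-1)t\mu)$ of *ghosts*, and let
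$$Y=X_0\cup W'\cup\Gamma\sim\operatorname{Poi}(e^\alpha t\mu).$$
Given $Y$ and $W$, the members of $Y$ are ghosts independently, each with probability $1-e^{-\alpha}$.

Let $k$ be the number of unsettled applicants in $(Y,\psi)$. For each $s$, apply (1) with $\lambda=e^\alpha t\mu|_{A_s(\psi)}$. By Lemma 2(b), its domain of integration contains everyone whose current program is $s$. The Mecke formula gives $\mathbb Ek\le4M/\alpha$.

On $Y\cup W$, start with $\rho=\psi$ on $Y$ and $\rho=0$ on $W$. Each member of $W$ adds at most one application, so at most $k+|W|$ applicants are unsettled. Repeat the following step for as long as possible:

> Take the first unsettled, unfrozen applicant in a fixed Borel ordering of $\mathcal X$. If she is in $Y$ and has not been inspected, inspect whether she is a ghost. Freeze her if she is a ghost, and advance her otherwise.

The procedure terminates because lists are finite.

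An advance removes one unsettled applicant from her current program and adds at most one application elsewhere. That application creates at most one new rejection. So the number of unsettled applicants never increases. Frozen applicants remain unsettled by substitutability. Hence at most $k+|W|$ ghosts are inspected.

Given $Y$ and $W$, the next applicant to be inspected is determined by the results of earlier inspections. Each inspection therefore finds a ghost with conditional probability $1-e^{-\alpha}$. By Wald's identity,
$$\mathbb E[\#\text{ inspected non-ghosts}]=\frac{\mathbb E[\#\text{ inspected ghosts}]}{e^\alpha-1}\le\frac{4M/\alpha+\varepsilon t}{\alpha}.$$

At termination only ghosts are unsettled, so Lemma 1 gives $r\le\rho$ on $X$. Any $x\in X_0$ with $r(x)>\psi(x)$ was thus advanced, and is an inspected non-ghost. ∎

**Lemma 6 (Few Do Better).**
$$\mathbb E\,|\{x\in X_0:r(x)<\varphi_{te^{-\delta}}(x)\}|\le\frac{16e^\delta M}{\delta^2}+\frac{2\varepsilon t}{\delta}.$$

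*Intuition*: Let a random subsample make all its forecast applications, in addition to the actual ones. Extra applications cannot empty seats. Yet, apart from local errors, they eject everyone outside the subsample who beat her forecast.

*Proof.* Write $\varphi=\varphi_{te^{-\delta}}$ and $\theta=e^{-\alpha}$. Form $S$ by keeping each member of $X_0\cup W'$ independently with probability $\theta$. Call $(x,s)$ a *miss* if
$$x\in(X_0\cup W')\cap P_s(\varphi)\quad\text{and}\quad x\in\mathcal C_s\big((S\cap A_s(\varphi))\cup\{x\}\big).$$
Let $k$ be the number of misses, and put $\lambda_s=\theta t\mu|_{A_s(\varphi)}$. The Mecke formula, Lemma 2(a), and (2) give
$$\mathbb Ek=\frac1\theta\sum_s\int_{P_s(\varphi)}\big(1-u_s(x;\lambda_s)\big)\,\lambda_s(dx)\le\frac{4Me^\alpha(e^\alpha-1)}{\alpha^2}.\tag{5}$$

Let $Z_s=X\cap A_s(r)$ be the set of actual applicants to $s$, and let
$$T_s=Z_s\cup\big(S\cap A_s(\varphi)\big).$$
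Let $N$ be the number of applicants matched by DA on $X$. By $q_s$-acceptance,
$$N=\sum_s|\mathcal C_s(Z_s)|\le\sum_s|\mathcal C_s(T_s)|.\tag{6}$$

Call $(x,s)$ *regular* if $x\in\mathcal C_s(T_s)$ and $(x,s)$ is not a miss. Substitutability gives two facts about a regular pair. First, $s$ did not reject $x$ in DA on $X$. Second, if $x\in X_0\cup W'$, then $x\notin P_s(\varphi)$. We use them to count regular pairs by applicant. Let $U=\{x\in X_0:r(x)<\varphi(x)\}$.

- If $x\in X\setminus S$, her only possible regular pair is with her DA assignment. If also $x\in U$, she is matched to a program $s$ with $x\in P_s(\varphi)$, so she has no regular pair.
- If $x\in X_0\cap S$, her only possible regular pair is with entry $\max\{r(x),\varphi(x)\}+1$ of her list. This entry does not exist if she is unmatched in DA.
- If $x\in W'\cap S$, her only possible regular pair is with entry $\varphi(x)+1$.

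No other applicant belongs to any $T_s$. The right side of (6) is therefore at most $N-|U\setminus S|+|W'\cap S|+k$, so
$$|U\setminus S|\le k+|W'\cap S|.$$
The set $U$ is determined before the subsampling, so $\mathbb E|U\setminus S|=(1-\theta)\mathbb E|U|$. With (5),
$$\mathbb E|U|\le\frac{\mathbb Ek+\theta\varepsilon t}{1-\theta}\le\frac{4Me^{2\alpha}}{\alpha^2}+\frac{\varepsilon t}{\alpha}.\qquad∎$$

### A.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $p(x)$ be the probability that $r(x;X)$ lies outside the stated interval. Lemmas 5 and 6 and the Mecke formula for $X_0$ give
$$t\int p\,d\pi\le\frac{16(1+e)M}{\delta^2}+\frac{4\varepsilon t}{\delta}.$$
Since $16(1+e)<60$ and $\int p\,d\nu\le\int p\,d\pi+\varepsilon$, the Poisson statement follows.

For a fixed pool size, use monotonicity of $r$ in the pool. The probability of exceeding the upper endpoint is nondecreasing in the number of applicants. The probability of falling below the lower endpoint is nonincreasing. An integer $t$ is a median of the Poisson distribution with mean $t$, so each probability at size exactly $t$ is at most twice its Poisson counterpart. ∎

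*Proof of Theorem 2.* Let $U_{t,\delta}=\{x:\varphi_{te^{-\delta}}(x)\ne\varphi_{te^\delta}(x)\}$. Outside this set, the interval of Theorem 1 is the single value $\varphi_t(x)$. Hence, for $\delta\le1$,
$$\operatorname{Err}_t(\varphi_t)\le\frac{60M}{t\delta^2}+\frac{6\varepsilon}{\delta}+\mu(U_{t,\delta}).$$
For each $x$, the nondecreasing function $\tau\mapsto\varphi_{e^\tau}(x)$ has at most $L$ jumps. We have $x\in U_{e^\tau,\delta}$ only if $\tau$ is within $\delta$ of a jump. By Fubini's theorem,
$$\langle\mu(U_{t,\delta})\rangle_{n,w}\le2\delta L/w.\tag{7}$$
Choose
$$\delta=\Big(\frac{60Mw}{nL}\Big)^{1/3}+\Big(\frac{3\varepsilon w}{L}\Big)^{1/2}.$$
If $\delta\le1$, the average error is at most
$$3\cdot60^{1/3}\Big(\frac{ML^2}{nw^2}\Big)^{1/3}+4\sqrt3\,\sqrt{\frac{\varepsilon L}{w}},$$
which implies the claim. If $\delta>1$, this expression is at least $2\delta L/w>1$, and the claim is trivial. ∎

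### A.5 A Market That Keeps Tipping

Let $K$ be a sufficiently large absolute constant. Constants in $O(\cdot)$ below do not depend on $K$. Fix positive integers $\ell,Q$ and a number $\eta>0$ with
$$Q\eta^3\ge K,\qquad \ell\eta\le1/K.\tag{8}$$
Put $\kappa=Q(1-e^{-\eta/2})/2$. Then $Q\eta/8\le\kappa\le Q\eta/4$, and so $\kappa\eta^2\ge K/8$.

**Programs.** There is a *feeder* $F$ with $Q$ seats. For $0\le i<\ell$, *pair* $i$ consists of programs $a_i$ and $b_i$, each with $q_i=\lceil\kappa e^{\eta(i+1)}\rceil$ seats.

**Applicants.** Under $\mu$, an applicant has an exponential score $z$ of rate $\eta$ and an independent uniform type, $a$ or $b$. Type $a$ lists $F,a_0,b_0,a_1,b_1,\dots$, and type $b$ lists $F,b_0,a_0,b_1,a_1,\dots$. Divide the applicants into *blocks* and *gaps*:
$$B_j=\{j\le z<j+\tfrac12\},\qquad G_j=\{j+\tfrac12\le z<j+1\},\qquad j=0,1,\dots$$

**Rankings.** The feeder prefers higher scores. At pair $i$, members of $B_j$ have *tier* $j$, and members of $G_j$ have tier $j-i-\frac12$. Both programs prefer higher tiers. Within a tier, $a_i$ prefers type $b$ and $b_i$ prefers type $a$. Remaining ties are broken by a fixed order.

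Call a size $t\in[8Q,32Q]$ *critical* if $t=Qe^{\eta(j+\xi)}$ for an integer $j$ and some $\xi\in[\frac58,\frac78]$. Fix such $t$ and $j$. Since $\eta(j+\xi)\ge\ln8>2$, condition (8) gives $\eta(j-\ell)\ge1$.

*Intuition*: At this size, block $B_{j-i}$ nearly fills pair $i$ and recreates Example 1. Members of $G_j$ take the leftover seats, which keeps lower blocks out.

For a pool $X$, let $N_i^a$ and $N_i^b$ count the two types in $X\cap B_{j-i}$, and let $N_i=N_i^a+N_i^b$. Let $\mathcal E$ be the event that all of the following hold.

1. At most $Q$ applicants have $z\ge j+1$.
2. At least $Q$ applicants have $z\ge j+\frac9{16}$.
3. The number $H$ of applicants with $j+\frac12\le z<j+\frac9{16}$ exceeds $\sum_{p=0}^{\ell-1}(2q_p-N_p)^+$.

**Lemma 7 (Two Outcomes).** *Suppose $X$ satisfies $\mathcal E$. Let $x\in B_{j-i}$ have type $a$, where $0\le i<\ell$, and run DA on $X\cup\{x\}$.*

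(a) *If $N_i^a,N_i^b>q_i$, then $x$ is not matched to $a_i$.*

(b) *If $N_i^a,N_i^b<q_i$, and $\sum_{p=k}^{i-1}N_p\le\sum_{p=k}^{i-1}2q_p$ for every $0\le k<i$, then $x$ is matched to $a_i$.*

*Proof.* The feeder keeps everyone with $z\ge j+1$ and rejects everyone with $z<j+\frac9{16}$. Say that an applicant *reaches* a pair if she applies to one of its programs, and *passes* it if both reject her. If she passes, both programs end up full of applicants whom they rank above her.

We first show that every member of $B_{j-i}$ in the pool reaches pair $i$. If a member of $G_j$ passes pairs $0,\dots,p-1$, then those pairs hold no member of $B_{j-p}$, whose tier there is lower than hers. So all of $B_{j-p}$ reaches pair $p$. If she is then matched in pair $p$, no member of $B_{j-p}$ passes that pair, because they all outrank her there. Pair $p$ thus holds at most $(2q_p-N_p)^+$ members of $G_j$. By condition 3, some member of $G_j$ passes every pair, and the assertion follows.

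(a) Suppose $x$ is matched to $a_i$. Then $a_i$ rejects no type-$b$ member of $B_{j-i}$, so all of them are matched in pair $i$. The block has more than $2q_i$ members, so some type-$a$ member passes the pair. Then $b_i$ holds no type-$b$ member of the block. All $N_i^b>q_i$ of them must be at $a_i$, which is impossible.

(b) Say that pair $p$ *overflows* if a member of $B_{j-p}\cup\dots\cup B_j$ passes it. Such a pair is filled from these blocks, since they contain everyone of tier at least $j-p$ who leaves the feeder.

Suppose that $i\ge1$ and pair $i-1$ overflows. Take the least $k$ such that pairs $k,\dots,i-1$ all overflow. No member of a block with index above $j-k$ reaches pair $k$. So pairs $k,\dots,i-1$ are filled from $B_{j-i+1},\dots,B_{j-k}$, and some further member of these blocks passes pair $i-1$. This contradicts the assumed inequality.

Hence pair $i$ receives no applicant of tier above $j-i$. Before the first rejection of a member of $B_{j-i}$ in this pair, each member has applied only to her preferred program of the two. Each program then has at most $q_i$ applications from the block, counting $x$, and these are its top applications. So no first rejection occurs, and $x$ is matched to $a_i$. ∎

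**Lemma 8 (Error at Critical Sizes).** *There is an absolute constant $c_1>0$ such that the following hold at every critical $t$.*

(a) *If $Q\eta^3=K$, then $\operatorname{err}_{t,\mu}(h)\ge c_1\ell\eta$ for every $h$.*

(b) *There is a $\nu$ with $d_{TV}(\mu,\nu)\le\ell\eta^2$ such that $\operatorname{err}_{t,\mu}(h)+\operatorname{err}_{t,\nu}(h)\ge c_1\ell\eta$ for every $h$.*

*Proof.* Under $\mu$, the counts $N_i^a,N_i^b$ are independent Poisson variables with mean $\lambda_i=\kappa e^{\eta(i+\xi)}\in[\kappa,2\kappa]$. The definition of $q_i$ gives
$$\kappa\eta/8\le q_i-\lambda_i\le2\kappa\eta.\tag{9}$$

Define $\nu$ by multiplying the density on $B_{j-\ell+1}\cup\dots\cup B_j$ by $e^\eta$. Each block has mass at most $\eta/2$, so this adds mass at most $\ell\eta^2$. Remove the same mass proportionally from $\{z<j-\ell\}$, which has mass at least $1-1/e$. Under $\nu$, the counts have mean $e^\eta\lambda_i=O(\kappa)$, and
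$$e^\eta\lambda_i-q_i\ge\tfrac58\kappa\eta-1\ge\kappa\eta/2.\tag{10}$$

*The event $\mathcal E$ is likely under both distributions.* The counts in conditions 1 and 2 have means $O(Q)$, which are at most $Qe^{-\eta/8}$ and at least $Qe^{\eta/16}$ respectively. By Chebyshev's inequality, these conditions fail with probability $O(1/(Q\eta^2))=O(1/K)$.

Next, $\mathbb EH\ge Q\eta/16$, so $\Pr[H\le Q\eta/32]=O(1/K)$. By (9),
$$\mathbb E(2q_p-N_p)^+\le4\kappa\eta+O(\sqrt\kappa)=O(Q\eta^2).$$
By Markov's inequality, the sum in condition 3 exceeds $Q\eta/32$ with probability $O(\ell\eta)=O(1/K)$. Thus $\Pr[\mathcal E]\ge0.9$ for large $K$.

Now fix $0\le i<\ell$ and a type-$a$ applicant $x\in B_{j-i}$.

*Under $\mu$, she usually receives $a_i$.* By (9) and Chebyshev's inequality, $N_i^a,N_i^b<q_i$ except with probability $O(1/K)$. A Poisson variable of mean $\lambda$ exceeds $\lambda+y$ with probability at most $\exp(-y^2/(2(\lambda+y)))$. By (9), the inequality in Lemma 7(b) with $d=i-k$ terms therefore fails with probability at most $\exp(-d\kappa\eta^2/160)$. The sum over $d\ge1$ is $O(1/K)$. For large $K$,
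$$\Pr\nolimits_\mu[x\text{ receives }a_i]\ge3/4.\tag{11}$$

*Under $\nu$, she usually does not.* By (10), Chebyshev's inequality, and Lemma 7(a), for large $K$,
$$\Pr\nolimits_\nu[x\text{ does not receive }a_i]\ge3/4.\tag{12}$$
We now fix $K$.

*If $Q\eta^3=K$, both outcomes have constant probability under $\mu$.* Here $\kappa\eta^2\le K/4$, so (9) gives $q_i\le\lambda_i+\sqrt{K\lambda_i}$. There is a $p_0>0$, depending only on $K$, such that a Poisson variable of any mean $\lambda\ge1$ exceeds $\lambda+\sqrt{K\lambda}$ with probability at least $p_0$. This follows from the central limit theorem for large $\lambda$ and is immediate on bounded ranges.

So the event $\mathcal T=\{N_i^a,N_i^b>q_i\}$ has probability at least $p_0^2$. Let $\mathcal E'\supseteq\mathcal E$ be obtained by deleting the $i$th term from the sum in condition 3. Then $\mathcal E'$ is independent of $\mathcal T$, and $\mathcal E'\cap\mathcal T\subseteq\mathcal E$. Lemma 7(a) gives
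$$\Pr\nolimits_\mu[x\text{ does not receive }a_i]\ge0.9\,p_0^2.\tag{13}$$

The applicants $x$ under consideration have total $\mu$-mass $\sum_i\lambda_i/t\ge\ell\eta/256$, and $\nu\ge\mu$ on them. For each such $x$, a predictor either names $a_i$ or does not. Inequalities (11) and (13) therefore give (a), and (11) and (12) give (b). ∎

### A.6 Proof of Theorem 3

First assume $n\ge4K^4ML^2$. Set
$$\ell=\Big\lfloor\frac{L-1}2\Big\rfloor,\qquad g=\Big\lfloor\frac{M}{2\ell+1}\Big\rfloor,\qquad Q=\Big\lfloor\frac n{8g}\Big\rfloor.$$
Then $L/4\le\ell\le L/2$ and $M/(2L)\le g\le2M/L$. Consequently,
$$K^4\ell^3\le\frac{nL}{32M}\le Q\le\frac{nL}{4M}.$$
Let
$$\eta_0=(K/Q)^{1/3},\qquad\eta_1=\min\Big\{\sqrt{\varepsilon/\ell},\ \frac1{K\ell}\Big\},\qquad\eta=\max\{\eta_0,\eta_1\}.$$
These parameters satisfy (8).

Take $g$ disjoint copies of the market of §A.5, each with probability mass $1/g$. Extend each ranking arbitrarily to applicants who do not list that program. There are at most $M$ programs, and lists have length at most $L$.

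For $t\in[n,2n]$, each copy has size $t/g\in[8Q,32Q]$. The quantity $\eta^{-1}\ln(t/(gQ))$ ranges over an interval of length $(\ln2)/\eta\ge1$. So $t/g$ is critical for at least one eighth of these sizes, measured by $dt/t$.

Fix such a $t$. The error in the whole market is the average of the errors in the copies. If $\eta=\eta_0$, apply Lemma 8(a). Otherwise $\ell\eta^2\le\varepsilon$, and we apply Lemma 8(b), shifting all copies at once. In both cases, $\inf_h\operatorname{Err}_t(h)\ge c_1\ell\eta/2$. The claimed bound follows from
$$\ell\eta_0\ge\tfrac14(ML^2/n)^{1/3},\qquad \ell\eta_1\ge\min\big\{\tfrac12\sqrt{\varepsilon L},\ 1/K\big\}.$$

Finally, let $n_0=108K^4$ and suppose $n_0\le n<4K^4ML^2$. Decrease $M$ one unit at a time until it equals $L$, and then decrease both together. Stop at the first pair $(M',L')$ with $4K^4M'L'^2\le n$. This happens no later than $(3,3)$. Each step reduces the product by a factor of at most three, so $M'L'^2/n\ge1/(12K^4)$. The market constructed for $(M',L')$ then has error bounded below by an absolute constant, as required. ∎

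### A.7 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Apply Theorem 1 to $X$, and apply it without shift to $X^-$ and $X^+$. For the two historical pools, drawing $x$ from $\nu$ instead of $\mu$ adds at most $\varepsilon$ to the probability that either interval fails. Since $60(1+e^{2\delta}+e^{-2\delta})\le512$, with probability at least $1-\gamma(t)$,
$$\varphi_{te^{-3\delta}}(x)\le r(x;X^-)\le\varphi_{te^{-\delta}}(x)\le r(x;X)\le\varphi_{te^{\delta}}(x)\le r(x;X^+)\le\varphi_{te^{3\delta}}(x).$$
This proves the first claim.

If both historical intervals hold, the replays can differ only when $x\in U_{t,3\delta}$. Bounding the probability of disagreement for $x\sim\mu$ and then adding $\varepsilon$ gives at most $\gamma(t)+\mu(U_{t,3\delta})$. Now apply (7), which holds for every positive margin. ∎

*Proof of Corollary 2.* Let $S_h=\{x:h(x)\ne\varphi_t(x)\}$. These are deterministic sets of VC dimension at most $v$. For every $h$,
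$$\Big|\widehat{\operatorname{err}}(h)-\frac{|X\cap S_h|}{t}\Big|\le\widehat{\operatorname{err}}(\varphi_t),\qquad\big|\operatorname{err}_{t,\nu}(h)-\mu(S_h)\big|\le\operatorname{Err}_t(\varphi_t)+\varepsilon.$$
By the Mecke formula, $\mathbb E\,\widehat{\operatorname{err}}(\varphi_t)\le\operatorname{Err}_t(\varphi_t)$.

For $N$ independent samples, the expected largest deviation between empirical and true probabilities over a class of VC dimension $v$ is $O(\sqrt{v/N})$ (Vershynin 2018, §8.3). Conditioning on $N=|X|$ gives
$$\mathbb E\sup_h\Big|\frac{|X\cap S_h|}{t}-\mu(S_h)\Big|\le\frac{O(\mathbb E\sqrt{vN})+\mathbb E|N-t|}{t}=O\big(\sqrt{v/t}\big).$$
The triangle inequality completes the proof. ∎
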